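# Provable Watermark Stealing: The Robustness–Learnability Tradeoff for AI-Generated Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust text watermarks tend to be easy to learn, and watermarks that are hard to learn tend to be fragile. We prove that this is unavoidable for every watermark whose detector makes polynomially many queries to an ideal hash function. An adversary who sees polynomially many watermarked texts can edit them into exact samples of the unwatermarked model that are detected almost as rarely as false positives. If a changed token can be repaired with boundedly many edits, the attack costs essentially no more than removing the best watermark that has no key at all. For memoryless models, the Unigram watermark is such an optimal scheme under every Rényi quality budget. For uniform texts of length $n$ over $N$ tokens, we determine the tradeoff: with per-token distortion $\omega$ and $n^s$ texts released, the best tolerable edit rate is $\omega+\Theta((\log N)/s)$. In this uniform setting we also show that any watermark tolerating more than $\omega$ against efficient adversaries, hash-based or not, yields a weak form of pseudorandom code.

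## 1 Introduction

A deployed watermark uses one key for a great many texts, and an adversary can study those texts before attacking. The robustness that matters is what remains afterwards.

Existing designs respond in two ways. The Unigram watermark of Zhao et al. [1] favors one fixed green list. The list can be estimated from samples, but the watermark survives a constant fraction of edits even when the list is known. Other schemes choose the list by hashing the context [2], or refresh it over time. This hides more, but each edit destroys more.

Zhao et al. asked for a rigorous account of this robustness–learnability tradeoff, and for a theory covering both statistical and cryptographic watermarks. The underlying question is whether some cleverer use of hashing stays substantially more robust than a public green list of the same quality. We show that none does. Our contributions are as follows.

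1. **A universal attack.** For every language model and every hash-based watermark, polynomially many samples suffice for removal, with an explicit bound on the edits (Theorem 3.1). The generator may be stateful and unbounded. The attack never queries the detector or the hash.
2. **The exact limit of robustness.** For models with bounded repair cost, the limit is a transport radius attained without a key (Proposition 3.3). For memoryless models, Unigram attains it (Corollary 3.4).
3. **A tight tradeoff.** For uniform models, a new construction matches the attack. The extra robustness bought by secrecy is determined up to an absolute constant factor (Theorem 3.5).
4. **Necessity of pseudorandomness.** For uniform models, robustness beyond the distortion against efficient adversaries can be compiled into robustness of an undetectable watermark with the same detector (Theorem 3.6).

**Related work.** Stealing has been demonstrated empirically against particular schemes [3, 4]. The closest theorems are the black-box impossibility results for pseudorandom codes [5, 6, 7]. They show that a robust hash-based code can be *distinguished* from uniform strings. This does not constrain watermarks that openly change the distribution, such as those of [1, 2], and it does not say what removal costs. We prove *removal*, at every distortion and for general language models. We borrow from [5, 6] the idea that hypercontractivity neutralizes rarely made hash queries. Appendix A gives further comparisons and credits.

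## 2 Problem setup and method

**Language models.** Fix a prompt and a vocabulary $\mathcal V$ of size $N\ge2$. A model is a distribution $M$ on $\mathcal V^n$, with entropy $H(M)$. Logarithms are natural unless marked. For a prefix $h$ of probability $M(h)>0$, let $p_h$ be the next-token distribution and $M_h$ the conditional law of the whole text.

Let $\mathsf{ED}$ denote edit distance, counting insertions, deletions and replacements. Let $W(P,P')$ be the least expected edit distance over couplings of $P$ and $P'$. The **repair cost** of $M$ is
$$\Gamma=\max_h\ \max_{v,w\in\operatorname{supp}p_h}W(M_{hv},M_{hw}).$$
It is the cost of changing one token and making the continuation fit. A nondegenerate memoryless model $p^{\otimes n}$ has $\Gamma=1$. A Markov chain whose transition rows are within total variation $\kappa<1$ of each other has $\Gamma\le1/(1-\kappa)$.

### 2.1 Definition of hash-based watermarking

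**Definition 2.1.** A *$T$-query scheme for $Q$ texts* consists of the following.

- A **key** $\mathsf k$, an arbitrarily large finite table of independent fair bits, called cells.
- A **generator**, which is any conditional law of texts $X_1,\dots,X_Q\in\mathcal V^n$ given $\mathsf k$.
- A possibly randomized **detector** $\mathsf{Detect}(\mathsf k,y)\in\{0,1\}$, which adaptively reads at most $T\ge1$ cells.

Its **Type I error** is $\alpha=\mathbb P[\mathsf{Detect}(\mathsf k,Y)=1]$, for $Y\sim M$ independent of $\mathsf k$.

A **quality budget** gives each prefix $h$ a nonempty compact convex set $\mathcal B_h$ of distributions on $\operatorname{supp}p_h$. Given the key, the earlier texts and the current prefix $h$, the generator's next-token law must lie in $\mathcal B_h$. The **distortion** of the budget is
$$\omega=\max_h\max_{r\in\mathcal B_h}\mathrm{TV}(r,p_h).$$

The table represents a secret key together with a random oracle. Thus the definition covers every polynomial-time detector built from an ideal hash, whatever its choice of contexts or schedule for refreshing green lists. Rényi balls, the quality measure of [1], are quality budgets. So is the set of all distributions on $\operatorname{supp}p_h$.

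Two quantities measure how far a watermark moves the model.

- The **transport radius** $\rho$ is the maximum of $W(P,M)$ over laws $P$ whose next-token distributions lie in the sets $\mathcal B_h$.
- Let $P_i$ be the law of $X_i$ given $X_{<i}$, with the key averaged out, and let $r_{i,h}$ be its next-token distributions. The **visible bias** is $\nu_i=\mathbb E\sum_h\mathrm{TV}(r_{i,h},p_h)$, summed over the $n$ proper prefixes of $X_i$.

Each $r_{i,h}$ is an average of members of $\mathcal B_h$, so it lies in $\mathcal B_h$. Hence $W(P_i,M)\le\rho$ and $\nu_i\le\omega n$.

### 2.2 Threat model

**Adversary's capabilities.** The adversary knows $M$ and the description of the generator, but has no access to the key or the detector. After seeing $X_1,\dots,X_i$, it outputs $Y_i$. Its computation is unrestricted, except in Section 3.4.

**Adversary's objective.** It wants to keep $\mathsf{ED}(X_i,Y_i)$ small while lowering the **detection rate**
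$$\frac1Q\sum_{i=1}^Q\mathbb P[\mathsf{Detect}(\mathsf k,Y_i)=1].$$
A sequence of schemes indexed by $n$ **withstands rate $\eta$** if $\alpha\to0$ and the detection rate tends to $1$ for all adversaries that always satisfy $\mathsf{ED}(X_i,Y_i)\le\eta n$.

### 2.3 Method

Fix optimal couplings $\pi_{h,v,w}$ of $M_{hv}$ and $M_{hw}$, with $\pi_{h,w,v}$ the transpose of $\pi_{h,v,w}$. The **repair chain** is a continuous-time Markov chain on $\operatorname{supp}M$. From state $y$, for each prefix $hv$ of $y$ and each $w\ne v$ in $\operatorname{supp}p_h$, it jumps at rate
$$p_h(w)\Big(2+\log\frac1{p_h(v)}+\log\frac1{p_h(w)}\Big)$$
to a text drawn from $\pi_{h,v,w}(\cdot\mid y)$.

> **Algorithm 1: Scrub**, with parameter $\theta\in(0,1]$.
>
> 1. From $X_{<i}$, compute the predictive law $P_i$.
> 2. Draw $Z_i$ given $X_i$ from an optimal coupling of $P_i$ and $M$.
> 3. Run the repair chain from $Z_i$ for time $\theta/4$. Output the result $Y_i$.

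**Why two kinds of edits?** Step 2 removes the part of the watermark that has been learned. Step 3 destroys the part that depends on rarely read cells. Everything else depends on polynomially many key bits, and these can influence only polynomially many texts without becoming predictable.

## 3 Main theoretical results

### 3.1 Every hash-based watermark can be stolen

**Theorem 3.1 (Universal stealing).** *For every model, every generator and all $\theta,\varepsilon\in(0,1]$, Algorithm 1 has the following properties.*

1. *The outputs $Y_1,\dots,Y_Q$ are independent, each with law exactly $M$.*
2. *For every $i$,*
$$\mathbb E\,\mathsf{ED}(X_i,Y_i)\le\min\{\rho,\Gamma\nu_i\}+\theta\Gamma H(M)\le\Gamma\big(\omega n+\theta H(M)\big).$$
3. *For every $T$-query detector with Type I error $\alpha$, the detection rate is at most $\alpha+\varepsilon$ whenever*
$$Q\ge(42\,nT\log N/\varepsilon)^{11/\theta}.$$

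The sample bound does not depend on the size of the key. The theorem also treats both kinds of watermark at once. A statistical watermark has large visible bias, and this bias bounds its robustness. A statistically undetectable one has negligible visible bias, so Step 3 alone removes it. For fair bits, the latter case is the conclusion of [5, 6].

**Remark 3.2 (A repair factor is necessary).** Let $M$ be uniform on an exponentially large code of distance $n/4$. Call a codeword marked if $\lceil\log^2n\rceil$ cells assigned to it all equal one, and generate uniformly random marked codewords. For polynomial $Q$ the visible bias is negligible. Yet a detector that first decodes its input survives any fewer than $n/8$ edits. Thus statement 2 would be false with $\Gamma$ deleted.

### 3.2 Optimality of public watermarks

**Proposition 3.3.** *For every model, quality budget and $\alpha\in(0,1)$, there is a keyless scheme with Type I error at most $\alpha$ and the following property. If $Y_i$ is detected with probability at most $\beta$, then*
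$$\mathbb E\,\mathsf{ED}(X_i,Y_i)\ge\rho-\beta n-\Gamma\sqrt{\tfrac n2\log\tfrac1\alpha}.$$

Suppose $\Gamma=O(1)$ and $H(M)=O(n)$. Then the cost of removing the best hash-based watermark, given sufficiently many (but polynomially many) samples, is $\rho$ up to an arbitrarily small multiple of $n$. For memoryless models the optimum is explicit.

**Corollary 3.4 (Unigram is optimal).** *Let $M=p^{\otimes n}$. Let the budget be a fixed Rényi ball about $p$, of any order in $(0,\infty]$, with distortion $\omega>0$.*

1. *A Unigram watermark within this budget withstands every rate $\eta<\omega$, for every $Q$, even with its green list public.*
2. *If $T\le n^a$, $Q\ge n^s$ and $s\ge11(a+2)$, then no scheme within this budget withstands a rate above $\omega+11(a+2)H(p)/s$.*

*Statement 2 holds for every quality budget of distortion $\omega$.*

### 3.3 The tradeoff is tight

Let $M$ be uniform on $\mathcal V^n$, and let the budget be the total variation ball of radius $\omega$. Define $\eta^*(s)$ as the supremum of the rates withstood by $n^4$-query schemes for $\lceil n^s\rceil$ texts.

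**Theorem 3.5 (Robustness–learnability tradeoff).** *There is an absolute constant $c>0$ such that, whenever $4\mid N$, $0<\omega\le1/4$ and $s\ge\log(N/\omega)$,*
$$\omega+c\,\frac{\log N}{s}\ \le\ \eta^*(s)\ \le\ \omega+66\,\frac{\log N}{s}.$$

So a small surplus $\Delta$ of robustness over the public optimum can be sustained for $n^{\Theta((\log N)/\Delta)}$ texts and no longer. The upper bound uses only replacements. The lower bound holds against arbitrary edits chosen after seeing the texts.

### 3.4 Efficient adversaries

Computational hardness can defeat Algorithm 1. The next theorem identifies what kind of hardness is needed. It makes no assumption on the detector.

**Theorem 3.6 (Efficient removal of visible bias).** *Let $M$ be uniform, and let the generator have distortion at most a fixed rational $\omega\in(0,1]$. For all $S$ and $\varepsilon\in(0,1)$, there is an adversary, computed by a randomized circuit of size $\mathrm{poly}(S,Q,n,N,1/\varepsilon)$, such that:*

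1. *No circuit of size $S$ distinguishes $(Y_1,\dots,Y_Q)$ from $M^{\otimes Q}$ with advantage above $\varepsilon$.*
2. *For all $i$ and $j$, $\ \mathbb P[\mathsf{ED}(X_i,Y_i)>j]\le\mathbb P[\mathrm{Bin}(n,\omega)>j]+\varepsilon$.*

**Corollary 3.7.** *In this setting, suppose a scheme withstands rate $\eta>\omega$ against all polynomial-size adversaries, for every polynomial number of texts. For every polynomial $S\ge n$, polynomial-size post-processing makes its first $S$ texts $1/S$-indistinguishable from unwatermarked texts for circuits of size $S$. With the same key and detector, the new scheme withstands every rate below $\eta-\omega$ against polynomial-size adversaries.*

The result is a zero-bit pseudorandom code [8] in a weak sense: its encoder is stateful and nonuniform, and grows with $S$. Its key and decoder do not grow with $S$. Pseudorandom codes were known to be necessary for robust *undetectable* watermarks [9]. Here undetectability is not assumed.

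## 4 Conclusion and discussion

Once enough text has been released, a hash-based watermark retains only the robustness that a public watermark of the same quality could have had, provided the model has bounded repair cost. For memoryless models, a fixed green list already reaches that limit.

**Limitations.** Algorithm 1 is not efficient in general, and its sample bound is far from practical. Theorem 3.1 rules out security arguments that rest on an ideal hash alone. It does not break schemes based on computational assumptions such as those in [8, 10]. The adversary needs $M$ and repeated samples for one prompt. We report no experiments and have not estimated $\Gamma$ for deployed models. Theorems 3.5 and 3.6 concern uniform models. Measuring Type I error against $M$ strengthens the attacks, but the constructions do not promise a small error on every fixed text.

**Future work.** It remains to match the upper bound for nonuniform models, and to obtain a single stateless polynomial-time encoder in Corollary 3.7.

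## Appendix A. More on related work

**Impossibility results.** The criterion of Wang et al. [7] bounds the detection gap after noise by the total variation distance between a whole codeword and a uniform string. For a green-list watermark that distance tends to one, so the bound says nothing about removal. Zhang et al. [11] remove watermarks by running a quality-preserving walk until it mixes, without keeping the result close in edit distance. Our walk stops long before mixing. Francati et al. [12] prove a limit of $1-1/N$ on the tolerable corruption rate, which involves neither distortion nor key reuse.

**Techniques.** Lemma B.1 is a coupling argument in the style of Marton [13], and Proposition 3.3 is a standard use of duality and concentration. The tensorization in Lemma B.2 follows the martingale method of [14], with couplings of conditional laws as in [15]. Exposing frequently read cells goes back to [16]. Lemma B.4 uses product moments as in [17], and related tail bounds for decision trees appear in [18]. Hiding a hash input at random positions and letting the detector search for it, as in Appendix C, also appears in the sparse construction of [7]. Our construction must in addition work with a fixed vocabulary and small distortion for every key. Appendix D uses the boosting argument of [19].

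## Appendix B. Main theoretical results with proofs

### B.1 Cost of transport

**Lemma B.1.** *Let $P$ have next-token laws $r_h$ supported in $\operatorname{supp}p_h$. Then $W(P,M)\le\Gamma\,\mathbb E_P\sum_h\mathrm{TV}(r_h,p_h)$, where $h$ ranges over the proper prefixes of the sampled text.*

*Proof.* Let $P^{(t)}$ draw $t$ tokens from $P$ and continue according to $M$. Couple $P^{(t)}$ and $P^{(t-1)}$ by using a common prefix $h$ of length $t-1$ and a maximal coupling $(v,w)$ of $r_h$ and $p_h$. If $v=w$, use the same continuation. Otherwise use $\pi_{h,v,w}$. This costs at most $\Gamma\,\mathbb E\,\mathrm{TV}(r_h,p_h)$. Sum over $t$, using $P^{(0)}=M$ and $P^{(n)}=P$. ∎

### B.2 The repair chain

Write $\Psi$ for the transition kernel of the repair chain at time $\theta/4$. Norms of functions on texts are taken under $M$.

**Lemma B.2.** *For every model, $\Psi$ preserves $M$. If $Z\sim M$ and $Y\sim\Psi(Z,\cdot)$, then $\mathbb E\,\mathsf{ED}(Z,Y)\le\theta\Gamma H(M)$. Moreover, for every function $f$,*
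$$\|\Psi f\|_2\le\|f\|_{1+e^{-\theta}}.$$

*Proof.* Put $\ell_h(v)=\log(1/p_h(v))$ and $J_h(v,w)=p_h(v)p_h(w)(2+\ell_h(v)+\ell_h(w))$. The product of $M(y)$ and the jump rate from $y$ to $y'$ is
$$\Phi(y,y')=\sum_hM(h)\sum_{v\ne w}J_h(v,w)\,\pi_{h,v,w}(y,y').$$
This is symmetric, so the chain is reversible with respect to $M$.

*Cost.* Since $1-p_h(v)\le\ell_h(v)$, we have $\sum_{v\ne w}J_h(v,w)\le4H(p_h)$. In stationarity, the expected edit cost per unit time is therefore
$$\sum_{y,y'}\Phi(y,y')\,\mathsf{ED}(y,y')\le4\Gamma\sum_hM(h)H(p_h)=4\Gamma H(M).$$
The triangle inequality gives the stated bound.

*One token.* Fix $h$ and drop it from the notation. For a function $F$ on $\operatorname{supp}p$, let $g=F-\mathbb E_pF$. Since $p(v)g(v)^2\le\mathbb E_pg^2$,
$$\operatorname{Ent}_p(g^2)=\sum_vp(v)g(v)^2\log\frac{g(v)^2}{\mathbb E_pg^2}\le\sum_vp(v)\ell(v)g(v)^2.$$
Combining this with Lemma E.1 gives
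$$\operatorname{Ent}_p(F^2)\le\sum_vp(v)(1+\ell(v))\big(g(v)^2+\mathbb E_pg^2\big)=\frac12\sum_{v,w}J(v,w)(F(v)-F(w))^2.\tag{1}$$

*Whole texts.* Given $f$, let $F_h(v)=(\mathbb E_{M_{hv}}f^2)^{1/2}$. The chain rule for entropy says
$$\operatorname{Ent}_M(f^2)=\sum_hM(h)\operatorname{Ent}_{p_h}(F_h^2).$$
The reverse triangle inequality in $L^2(\pi_{h,v,w})$ gives
$$(F_h(v)-F_h(w))^2\le\mathbb E_{\pi_{h,v,w}}(f(y)-f(y'))^2.$$
Applying (1) at each $h$, we obtain
$$\operatorname{Ent}_M(f^2)\le\frac12\sum_{y,y'}\Phi(y,y')(f(y)-f(y'))^2.$$
Lemma E.2, at time $\theta/4$, completes the proof. ∎

### B.3 A short digest of the key

Fix a deterministic $T$-query detector and a number $\mu\in(0,1)$. Let $Y\sim M$ be independent of the key. Reveal cells one at a time by the following rule, which is used only in the analysis.

> If, conditionally on the values revealed so far, some unrevealed cell is read by $\mathsf{Detect}(\mathsf k,Y)$ with probability above $\mu$, reveal the first such cell. Otherwise stop.

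The **digest** $\sigma$ is the string of revealed values. It determines which cells were revealed. Given $\sigma$, the other cells remain independent and fair.

**Lemma B.3.** $H(\sigma)\le T/\mu$.

*Proof.* The event $|\sigma|\ge j$ is determined by the first $j-1$ revealed values. Conditionally on any such values, the run on $Y$ reads the $j$th revealed cell with probability above $\mu$. The run reads at most $T$ cells, so
$$T\ge\mu\sum_j\mathbb P[|\sigma|\ge j]=\mu\,\mathbb E|\sigma|.$$
The possible digests form a prefix-free set, so $H(\sigma)\le\mathbb E|\sigma|\log2$. ∎

For an unrevealed cell $c$, let $a_c(y)$ be the probability, given $\sigma$, that the run on $y$ reads $c$. For $z\in\operatorname{supp}M$ define
$$f_{\mathsf k}(z)=\mathbb E_{y\sim\Psi(z,\cdot)}\mathsf{Detect}(\mathsf k,y),\qquad g_\sigma(z)=\mathbb E[f_{\mathsf k}(z)\mid\sigma],\qquad\tau_\sigma(z)=\max_c\Psi a_c(z).$$
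An empty maximum is zero.

**Lemma B.4.** *For every $z$ and every integer $m\ge1$,*
$$\mathbb E[f_{\mathsf k}(z)^m\mid\sigma]\le\big(g_\sigma(z)+mT\tau_\sigma(z)\big)^m.$$

*Proof.* Work conditionally on $\sigma$. The left side is the probability that $m$ independent samples $y_1,\dots,y_m$ from $\Psi(z,\cdot)$ are all accepted under a common key.

Condition on the first $j-1$ samples and their complete runs. This fixes a set $A$ of at most $mT$ further cells and leaves the rest fair. Obtain $\mathsf k'$ from $\mathsf k$ by resampling the cells in $A$. Under our conditioning, $\mathsf k'$ has the law of a key given $\sigma$ alone.

The run on $(\mathsf k',y_j)$ therefore accepts with probability $g_\sigma(z)$, and reads a cell of $A$ with probability at most $|A|\tau_\sigma(z)$. If it reads no cell of $A$, it coincides with the run on $(\mathsf k,y_j)$. So the $j$th run accepts with conditional probability at most $g_\sigma(z)+mT\tau_\sigma(z)$. Multiply over $j$. ∎

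The next proposition controls all texts simultaneously. This is what allows the generator to know the whole key.

**Proposition B.5.** *Let $\kappa=\tanh(\theta/2)$, and let $m\ge1$ be an integer. There are functions $u_\sigma:\operatorname{supp}M\to[0,1]$ and a variable $\Lambda(\mathsf k)\ge1$ such that*
$$f_{\mathsf k}(z)\le u_\sigma(z)+\Lambda-1\quad\text{for all }z,$$
$$\mathbb E\Lambda\le(1+N^n)^{1/m},\qquad\mathbb E_\sigma\mathbb E_{z\sim M}u_\sigma(z)\le\alpha+mT^{3/2}\mu^{\kappa/2}.$$

*Proof.* Set $u_\sigma=\min\{1,g_\sigma+mT\tau_\sigma\}$ and $\Lambda=\max\{1,\max_zf_{\mathsf k}(z)/u_\sigma(z)\}$. If $u_\sigma(z)=0$ then $f_{\mathsf k}(z)=0$, and we read the ratio as zero. We have $f_{\mathsf k}\le\Lambda u_\sigma\le u_\sigma+\Lambda-1$.

By Lemma B.4 and $f_{\mathsf k}\le1$, each ratio has $m$th moment at most one. Hence $\mathbb E\Lambda^m\le1+N^n$, and Jensen's inequality bounds $\mathbb E\Lambda$.

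Since $\Psi$ preserves $M$, we have $\mathbb E_\sigma\mathbb E_Mg_\sigma=\alpha$. For unrevealed $c$, put $\mu_c=\mathbb E_Ma_c$. The stopping rule gives $\mu_c\le\mu$, and $\sum_c\mu_c\le T$. Now use Lemma B.2, the bounds $0\le a_c\le1$, and the identity $2/(1+e^{-\theta})=1+\kappa$:
$$(\mathbb E_M\tau_\sigma)^2\le\sum_c\|\Psi a_c\|_2^2\le\sum_c\|a_c\|_{1+e^{-\theta}}^2\le\sum_c\mu_c^{1+\kappa}\le T\mu^\kappa.\qquad∎$$

### B.4 Proof of Theorem 3.1

Given $X_{<i}$ and the adversary's earlier coins, $X_i$ has law $P_i$. Under the same conditioning, $Z_i$ and $Y_i$ therefore have law $M$. This proves statement 1. Statement 2 follows from $W(P_i,M)\le\rho$ and Lemmas B.1 and B.2.

For statement 3, the attack does not depend on the detector, and the claimed bound is linear in $\alpha$. We may thus fix the detector's coins and average over them at the end.

The text $Z_i$ is independent of $X_{<i}$, and is computed from $X_{\le i}$ with fresh randomness. Therefore
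$$I(\sigma;Z_i)\le I(\sigma,X_{<i};Z_i)=I(\sigma;Z_i\mid X_{<i})\le I(\sigma;X_i\mid X_{<i}).$$
By the chain rule and Lemma B.3, $\sum_iI(\sigma;Z_i)\le T/\mu$. Pinsker's inequality gives
$$\mathbb Eu_\sigma(Z_i)\le\mathbb E_\sigma\mathbb E_Mu_\sigma+\sqrt{I(\sigma;Z_i)/2}.$$
The text $Y_i$ is detected with probability $\mathbb Ef_{\mathsf k}(Z_i)$. By Proposition B.5 and concavity of the square root, the detection rate is at most
$$\alpha+\big((1+N^n)^{1/m}-1\big)+mT^{3/2}\mu^{\kappa/2}+\sqrt{\frac T{\mu Q}}.\tag{2}$$

Put $D=42nT\log N/\varepsilon$. Choose $m=\lceil12n\log N/\varepsilon\rceil$ and $\mu=D^{-9/\theta}$. Each of the three error terms in (2) is then at most $\varepsilon/3$:

- Since $1+N^n\le N^{2n}$, the first is at most $e^{\varepsilon/6}-1$.
- We have $3mT\le D$ and $\kappa\ge\theta\tanh(1/2)>4\theta/9$. So $\mu^{\kappa/2}\le D^{-2}$, and the second is at most $\sqrt T/(3D)$.
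- Since $\mu Q\ge D^{2/\theta}\ge D^2$, the third is at most $\sqrt T/D$. ∎

### B.5 Proof of Proposition 3.3

Generate independent texts from a law $P$ attaining $\rho$. By Kantorovich duality there is a function $\varphi$, $1$-Lipschitz for edit distance, with $\mathbb E_M\varphi=0$ and $\mathbb E_P\varphi=\rho$. Extend it to a $1$-Lipschitz function on all strings. Accept $y$ when
$$\varphi(y)>\tau:=\Gamma\sqrt{(n/2)\log(1/\alpha)}.$$

For each $h$, the values $\mathbb E_{M_{hv}}\varphi$ lie in an interval of length $\Gamma$. The Azuma–Hoeffding inequality bounds the Type I error by $\exp(-2\tau^2/(n\Gamma^2))=\alpha$.

Finally, $\varphi\le n$ on $\mathcal V^n$, so
$$\mathsf{ED}(X_i,Y_i)\ge\varphi(X_i)-\tau-n\,\mathbf 1\{Y_i\text{ is accepted}\}.$$
Take expectations. ∎

### B.6 Proof of Corollary 3.4

*Statement 1.* Choose $r$ in the budget with $\mathrm{TV}(r,p)=\omega$. Put $G=\{v:r(v)>p(v)\}$ and $\gamma=p(G)$. The distribution
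$$\hat p=r(G)\,p(\cdot\mid G)+r(G^c)\,p(\cdot\mid G^c)$$
is the image of $r$ under a Markov kernel that fixes $p$. By data processing it lies in the budget. It arises from $p$ by adding a constant $\delta\in(0,\infty]$ to the logits in $G$, so it is a Unigram watermark, and $\hat p(G)=\gamma+\omega$. If $p$ is uniform, every green list of size $|G|$ works, so the list can be random as in [1].

Let $|y|_G$ count the green tokens of $y$, and accept when $|y|_G-\gamma|y|>n^{2/3}$. With probability tending to one, this statistic is $o(n^{2/3})$ under $M$ and $\omega n-o(n)$ under the watermark. Each edit changes it by at most one.

*Statement 2.* In Step 2 of Algorithm 1, maximally couple $r_{i,h}$ with $p$ one token at a time. Then $Z_i$ still has law $M$ given $X_{<i}$, which is the only property of the coupling used to prove (2). The number of replacements is stochastically dominated by $\mathrm{Bin}(n,\omega)$.

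In Step 3, let the couplings $\pi_{h,v,w}$ use equal suffixes. The coordinates then evolve independently. By Lemma B.2 with $n=1$, each changes with probability at most $\theta H(p)$.

Take $\varepsilon=n^{-1/2}$ and $\theta=11(a+2)/s$. For large $n$ we have $D\le n^{a+2}$, so the detection rate is at most $\alpha+o(1)$. With probability $1-o(1)$, the attack makes at most $(\omega+\theta H(p)+o(1))n$ edits. When it would exceed its budget, let it output $X_i$ instead. This adds $o(1)$ to the detection rate. ∎

## Appendix C. The matching construction

We prove Theorem 3.5. For $s\ge66$, the upper bound is Corollary 3.4 with $a=4$. For $s<66$ the bound exceeds one, and $n$ edits suffice to substitute a fresh sample.

For the lower bound we combine a public bias on half of the vocabulary with a hidden watermark on the other half. The edits that remove the first most cheaply do not touch the second.

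### C.1 Parameters

Split $\mathcal V$ into sets $V_+,V_-$ of size $N/4$ and a set $U$ of size $q=N/2$. Fix a balanced function $\chi:U\to\{\pm1\}$, and regard key bits as signs. Set
$$\zeta=\frac{c_0\log N}s,\quad\lambda=\min\{\omega,\zeta\},\quad B=\lceil C_0\lambda^{-3}\rceil,\quad d=\Big\lceil\frac{\log8B}{\log q}\Big\rceil,\quad b=\Big\lceil\frac{51s}{\log_2q}\Big\rceil.$$
Choose the absolute constant $C_0$ large, and then the absolute constant $c_0$ small, so that
$$\log(e(2B+1))\le\frac{\lambda^2B}{128},\qquad d\le\frac B{16},\qquad\zeta b\le\frac1{28},\qquad\zeta(d+1)\le\frac1{320}.\tag{3}$$
The first two inequalities follow from $\lambda^2B\ge C_0^{2/3}B^{1/3}$ and $B\ge C_0$. For the last two, use $\log q\ge\frac12\log N$, $\zeta\le c_0$ and $\log(1/\lambda)\le s+\log(1/c_0)$. These give $\zeta b\le72c_0$ and $\zeta(d+1)=O(c_0\log(1/c_0))$.

All these parameters stay fixed as $n\to\infty$. Also put
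$$m=2\lfloor(\log_2n)/16\rfloor,\qquad R=\lfloor\sqrt n\rfloor,\qquad J=\lfloor\sqrt n/(6B)\rfloor,\qquad L=JB.$$

### C.2 Generation and quality

For each text, first produce an *inner string* in $U^n$, using fresh private randomness.

1. Output $\lfloor n/(6mb)\rfloor$ uniform **windows**, each made of $m$ **pieces** of length $b$.
2. For each $r\in[R]$, independently choose a uniformly random window and a uniformly random set of $m/2$ of its pieces. Their concatenation, in order, is the **seed** $\xi_r$.
3. Output $R$ **payloads**, each made of $J$ **blocks** of length $B$. A position is *active* if it has $d$ predecessors in its block and this context $a\in U^d$ has not preceded an earlier position of the block. At an active position in block $j$ of payload $r$, output $v$ with probability
$$\big(1+\lambda\,\mathsf k(\xi_r,r,j,a)\,\chi(v)\big)/q.$$
4. Use uniform tokens at inactive positions and after the last payload.

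Windows and payloads occupy at most $n/3$ positions.

Let $\omega'=\omega-\lambda/4$. Independently at each position of the text, output a uniform token of $V_\pm$ with probability $1/4\pm\omega'$, or the next inner token with probability $1/2$.

Given the key, the past and the private choices, the next token is within total variation $\omega'+\lambda/4=\omega$ of uniform. Averaging over the private choices preserves this bound.

### C.3 Detection and Type I error

For a string $z$ over $U$ and a context $a\in U^d$, let $\phi_z(a)=\chi(v)$, where $av$ is the first $(d+1)$-gram of $z$ beginning with $a$. If there is none, let $\phi_z(a)=0$.

The detector rejects inputs longer than $2n$. Otherwise it accepts if either of two tests passes.

**Public test.** The count of $V_+$ tokens exceeds the count of $V_-$ tokens by at least $n^{2/3}$.

**Hidden test.** Let $y$ be the subsequence of the input lying in $U$. A *candidate seed* concatenates $m/2$ substrings of $y$ of length $b$, starting at positions $t+i_lb+\Delta_l$. Here $t$ is a position of $y$, and the integers $i_l,\Delta_l$ satisfy
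$$0\le i_1<\dots<i_{m/2}<m,\qquad\Delta_0=0,\qquad\sum_l|\Delta_l-\Delta_{l-1}|\le m/2.$$
The test passes if some candidate $\xi$, some $r\in[R]$, and some adjacent, possibly empty, intervals $y^1,\dots,y^J$ of $y$ with total length at most $2L$ satisfy
$$\sum_{j=1}^J\sum_a\mathsf k(\xi,r,j,a)\,\phi_{y^j}(a)\ge\lambda L/4.\tag{4}$$

There are at most $2n\cdot2^m\cdot4^m\le2n^{11/8}$ candidates, $n$ pairs $(r,j)$, and $2n$ contexts occurring in $y$. So $T\le n^4$ for large $n$.

For a fixed input, each sum in (4) has at most $2L$ nonzero terms, which are independent fair signs. By Hoeffding's inequality it reaches the threshold with probability at most $e^{-\lambda^2L/64}$. By (3), the number of interval sequences is at most
$$3n\binom{2L+J}J\le3n\,(e(2B+1))^J\le3n\,e^{\lambda^2L/128}.$$
A union bound shows that the hidden test passes with probability $o(1)$. Under $M$, so does the public test. Thus $\alpha\to0$.

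### C.4 Robustness to editing

We show that the scheme withstands $\eta=\omega+\zeta/8$, which proves the theorem with $c=c_0/8$. Fix one of the $Q$ texts. All estimates below are uniform over its index and over the adversary.

**Step 1: few edits reach the inner string.** With probability $1-o(1)$, the text contains at least $n/3$ inner tokens and its public statistic is at least $2\omega'n-n^{2/3}$.

Suppose the adversary evades the public test, using $e_U$ edits that involve a token of $U$ and $e_0$ others. An edit of the first kind changes the statistic by at most one, and an edit of the second kind by at most two. So $2e_0+e_U\ge2\omega'n-2n^{2/3}$. Since $e_0+e_U\le\eta n$ and $\eta-\omega'\le3\zeta/8$,
$$e_U\le2(\eta-\omega')n+2n^{2/3}\le\zeta n.$$
Hence $y$ is within $\zeta n$ edits of the inner string as it appeared in the text. Fix an optimal alignment. It cuts $y$ into images of the pieces, the blocks and the remainder, with edit costs summing to at most $\zeta n$.

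**Step 2: the seed positions are hidden.** Seeds belonging to different texts are independent and uniform on a set of size $q^{mb/2}\ge n^{3s}$. Two texts share a seed for the same $r$ with probability at most $RQ^2n^{-3s}=o(1)$. Up to this error, we may give each payload of each text its own independent table in place of $\mathsf k(\xi_r,r,\cdot,\cdot)$.

In this experiment, a payload $u=u^1\cdots u^J$ has conditional probability
$$q^{-L}\prod_{j,a}\big(1+\lambda\,\mathsf k(\xi_r,r,j,a)\,\phi_{u^j}(a)\big)$$
given its table. Averaging over the table gives $q^{-L}$. Thus all inner strings are uniform and independent of the private choices of windows and pieces.

By Bayes' rule, given the inner strings and the private choices, the table entries are independent signs with means $\lambda\phi_{u^j}(a)$. Both facts are unaffected by the adversary's output, which depends only on the texts and its own coins.

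**Step 3: some seed and its payload survive.** Call a window *good* if it receives at most $m/2$ edits. There are at least $n/(7mb)$ windows, and at most $2\zeta n/m$ are not good. By (3), at least half are good. A good window has at least $m/2$ intact pieces, and any $m/2$ of them form a candidate seed.

Conditionally on the texts and the attack, the choices for different payloads are independent. Each selects only intact pieces of a good window with probability at least $2^{-m-1}\ge n^{-1/8}/2$.

Since $RL\ge n/7$, at least $R/2$ payloads receive at most $20\zeta L$ edits. With probability at least $1-\exp(-Rn^{-1/8}/4)=1-o(1)$, one of them has a candidate seed. Take the first such payload $u$, and let $y^1,\dots,y^J$ be the images of its blocks. Their total length is at most $2L$.

**Step 4: that payload passes.** Two distinct length-$d$ substrings of a uniform block agree with probability $q^{-d}$, even if they overlap. So the expected number of inactive positions in a block is at most $d+B^2q^{-d}/2\le B/8$. By Hoeffding's inequality over blocks, with probability at least $1-Re^{-J/32}$ every payload of the text satisfies
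$$\sum_j\|\phi_{u^j}\|_2^2\ge3L/4.$$

One edit removes at most $d+1$ entries from the ordered list of $(d+1)$-grams of a string and inserts at most $d+1$. It therefore changes at most $2(d+1)$ coordinates of $\phi$, each by at most two. By Step 2 and (3), the sum in (4) has conditional mean
$$\lambda\sum_j\langle\phi_{u^j},\phi_{y^j}\rangle\ge\lambda\big(3L/4-80(d+1)\zeta L\big)\ge\lambda L/2.$$
It is a sum of at most $2L$ independent signs, so it falls below $\lambda L/4$ with probability at most $e^{-\lambda^2L/64}$.

Thus, with probability $1-o(1)$, one of the two tests passes. ∎

## Appendix D. Proofs for efficient adversaries

**Proof of Theorem 3.6.** Let $p$ be uniform on $\mathcal V$, and let $\mathcal B$ be the total variation ball of radius $\omega$ about $p$. For $r\in\mathcal B$, let $C_r$ be the kernel that keeps $v$ with probability $\min\{1,p(v)/r(v)\}$ and otherwise samples from the normalization of $(p-r)_+$. Then
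$$rC_r=p,\qquad\sum_vr(v)(1-C_r(v,v))\le\omega.\tag{5}$$

Number the $Qn$ input tokens $x_t$ and output tokens $y_t$ consecutively. We build the adversary one position at a time. Suppose the positions before $t$ are done. Put $A=(x_{<t},y_{<t})$, and let $\mu(A)$ be the law of $x_t$ given $A$. By convexity, $\mu(A)\in\mathcal B$. We will choose an efficiently computable $r(A)\in\mathcal B$ and draw $y_t$ from $C_{r(A)}(x_t,\cdot)$.

Let $e$ be the number of replacements made so far in the current text. Consider two families of tests $g(A,r)\in[-1,1]^{\mathcal V}$:

- (i) $g_v=\pm\sum_wC_r(v,w)f(y_{<t},w)$, for each Boolean circuit $f$ of size at most $S$;
- (ii) $g_v=\mathbf 1\{e=j\}\,(1-C_r(v,v))$, for each $0\le j\le n$.

Put $\tau=\varepsilon/(2Qn)$. We seek $r(\cdot)$ such that every test satisfies
$$\mathbb E\big\langle g(A,r(A)),\,\mu(A)-r(A)\big\rangle\le\tau.\tag{6}$$

*Finding $r$.* Start from $r\equiv p$. If a test $g$ violates (6), replace $r(A)$ by the Euclidean projection of $r(A)+(\tau/N)\,g(A,r(A))$ onto $\mathcal B$. Projection does not increase the distance to $\mu(A)$. So the potential $\mathbb E\|\mu-r\|_2^2$, initially at most $2$, drops by at least $2\tau^2/N-\tau^2/N=\tau^2/N$.

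After each update, round to a rational point of $\mathcal B$ within distance $\tau^2/(8N)$, using $O(\log(N/\tau))$ bits per coordinate. Rounding loses less than half of the drop. The process therefore stops within $4N/\tau^2$ updates. Each update appends a polynomial-size circuit that acts on $A$ and the previous value of $r$. The total size over all positions is polynomial.

*Indistinguishability.* By (5) and (6) for family (i),
$$\big|\mathbb Ef(y_{\le t})-\mathbb E_{w\sim p}\mathbb Ef(y_{<t},w)\big|\le\tau.$$
Consider the hybrids consisting of $y_{\le t}$ followed by uniform tokens. Fixing the uniform suffix does not enlarge a circuit. So consecutive hybrids are distinguished with advantage at most $\tau$, and the total advantage is at most $\varepsilon/2$.

*Edits.* By (5) and (6) for family (ii),
$$\mathbb P[e=j,\ y_t\ne x_t]\le\omega\,\mathbb P[e=j]+\tau.$$
The updated count $e'$ therefore satisfies
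$$\mathbb P[e'>j]\le(1-\omega)\,\mathbb P[e>j]+\omega\,\mathbb P[e>j-1]+\tau.$$
Without the last term, this is the recursion for binomial tails. Induction over the $n$ positions of a text proves statement 2 with error $n\tau\le\varepsilon/2$.

Finally, sample the kernels $C_r$ from fair coins, with total statistical error at most $\varepsilon/2$. ∎

**Proof of Corollary 3.7.** Post-process with the adversary of Theorem 3.6, taking $Q=S$ and $\varepsilon=1/S$. This gives the stated indistinguishability and leaves the Type I error unchanged.

Follow it by any polynomial-size adversary making at most $\eta'n$ edits, where $\eta'<\eta-\omega$. The composition has polynomial size, and on each text it makes at most $\eta n$ edits with probability $1-o(1)$. Let it return its input when it would exceed that budget. By hypothesis its detection rate tends to one, and the truncation changes that rate by only $o(1)$. ∎

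## Appendix E. Technical lemmas

For $F\ge0$, write $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$.

**Lemma E.1 (Rothaus [20]).** *Every real function $F$ on a finite probability space satisfies*
$$\operatorname{Ent}(F^2)\le\operatorname{Ent}\big((F-\mathbb EF)^2\big)+2\operatorname{Var}F.$$

**Lemma E.2 (Gross's theorem for finite chains; [21, Theorem 3.5]).** *Let $\mathcal L$ generate a finite continuous-time chain that is reversible with respect to $M$. Suppose that for all $f$,*
$$\operatorname{Ent}_M(f^2)\le\frac12\sum_{y\ne y'}M(y)\mathcal L(y,y')(f(y)-f(y'))^2.$$
*Then $\|e^{t\mathcal L}f\|_{1+e^{4t}}\le\|f\|_2$ for all $t\ge0$. Equivalently, by duality, $\|e^{t\mathcal L}f\|_2\le\|f\|_{1+e^{-4t}}$.*
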